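\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\an}{\mathrm{an}}
\DeclareMathOperator{\mld}{mld}
\DeclareMathOperator{\Gal}{Gal}

\title{Likelihood Degrees of Discrete Max-Linear Networks with Hidden Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask when a discrete max-linear Bayesian network with hidden variables has a maximum likelihood estimator in closed form. For $k \geq 3$ states there are two possibilities. Either the observed variables form such a network by themselves and the estimator is rational, or the maximum likelihood degree is at least $5^{k-2}$ and the estimator cannot be written in radicals. For arbitrary systems of maxima of independent variables with $k \geq 3$ states, the degree is one exactly for convex geometries. Binary models behave differently. When no observed vertex is an ancestor of another, their degree is one exactly for flag building sets with a chordal union graph.
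\end{abstract}

\maketitle

\section{Introduction}

A discrete max-linear Bayesian network (D-MLBN) consists of a directed acyclic graph (DAG) $\cd$, independent innovations $Z_i$ with values in $\{0, \ldots, k-1\}$, and the random variables
\[
X_i = \bigvee_{j \in \pa(i)} X_j \vee Z_i,
\]
where $\vee$ is the maximum. Hollering and Sullivant \cite{HS21} defined these models as a finite analogue of the max-linear models of \cite{GK18}. They proved that a linear change of coordinates makes every D-MLBN toric, and that the case $k=2$ is the conjunctive Bayesian network (CBN) model. CBN models have another attractive feature. Their maximum likelihood estimator (MLE) is a rational function of the data \cite[Proposition 2]{BES07}, so their maximum likelihood (ML) degree is one.

In this note we ask how much of this survives when there are $k$ states and only some vertices are observed. The answer changes between $k=2$ and $k=3$. For $k \geq 3$, the ML degree is one exactly when the hidden vertices can be absorbed into the innovations of the observed ones. In every other case it is exponential in $k$ and the MLE is not expressible in radicals. One hidden parent of $n$ observed vertices already gives ML degree $2^{(1+o(1))(k-2)n^2}$. We also treat arbitrary systems of maxima, where ML degree one characterizes convex geometries. For $k=2$, many hidden structures have ML degree one, and we classify them when the observed vertices are pairwise incomparable. The remaining binary case is left open.

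Up to reversing the order of the states, these are discrete time versions of the shock models of Marshall and Olkin \cite{MO67}, which are usually fitted numerically \cite{Kar03}. Besides \cite{BES07}, the closest result we know concerns binary trees of losses in a communication network: for $k=2$ and any rooted tree with observed leaves, the MLE is found from one equation of degree $m-1$ at each vertex with $m$ children \cite{CDHT99}. The number five in our bound comes from a missing data problem studied in \cite{HoS07}. Our binary classification uses distributions on the stable sets of a graph, for which chordality is known to give closed formulas \cite{VH17} and to characterize hypergeometric expansions \cite{RV21}. Varieties of ML degree one have a general description by Horn matrices \cite{DMS21, Huh14}, but it does not say which networks give such a variety.

Section 2 collects the facts about lattices and ML degrees that we need. Section 3 introduces the hidden variable models and splits their likelihood into $k-1$ factors. Section 4 contains the classification for $k \geq 3$, and Section 5 treats $k=2$.

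\section{Preliminaries}

This section fixes notation for families of sets and gives two ways of bounding an ML degree from below.

\subsection{Families of Sets and Lattices}

Throughout, $\cf$ is a family of distinct nonempty subsets of $[n]$ whose union is $[n]$. The unions of subfamilies of $\cf$, including $\emptyset$, form a lattice $L$ under inclusion. For $W \subseteq [n]$ let $\cf_W = \{F \in \cf : F \subseteq W\}$. If $W$ covers $U$ in $L$, the \emph{label} of this cover is the nonempty set $\cf_W \setminus \cf_U$. The sets $\cf_W$ are the closed sets of a closure operator on $\cf$. We say that $\cf$ \emph{defines a convex geometry} if every label has one element, which is equivalent to the anti-exchange property of this operator \cite{EJ85}.

\subsection{Maximum Likelihood Degrees}

We refer to \cite{HuS14} for background. Let $f = (f_1, \ldots, f_m)$ be a list of rational functions on $\cc^d$. Let $Y$ be the Zariski open set where they are regular and nonzero and their differentials span. We always require $Y \neq \emptyset$, and critical points are always taken in $Y$. The pairs $(y,u)$ such that $y$ is a critical point of
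\[
\ell_u = \sum_i u_i \log f_i
\]
form a vector bundle $\cx_f$ over $Y$, which is a smooth irreducible variety of dimension $m$. The \emph{ML degree} $\mld(f)$ is the size of a generic fiber of $\cx_f \to \cc^m$. When it is positive, $\Gal(f)$ denotes the group of the Galois closure of $\cc(\cx_f)/\cc(u)$. A critical point is expressible in radicals in $u$ if and only if this group is solvable.

We use the following standard facts without comment. For generic $u$, the critical points are nondegenerate and avoid any given proper subvariety. Nondegenerate critical points persist when $u$ is perturbed, so no $u$ has more than $\mld(f)$ of them. We have $\mld(f)=1$ if and only if a rational map produces a critical point for a Zariski dense set of $u$. Both $\mld(f)$ and $\Gal(f)$ are preserved by birational changes of coordinates and depend only on the $\cc$-span of the forms $df_i/f_i$. Lists with the same span are called \emph{equivalent}.

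Huh \cite[Theorem 1]{Huh13} proved that $\mld(f) = (-1)^d \chi(Y)$ if $f$ embeds $Y$ as a closed subvariety of $(\cc^*)^m$. This applies to the list $(x_1, \ldots, x_d, 1-x^{c_1}, \ldots, 1-x^{c_s})$ for nonzero $c_i \in \mathbb{Z}^d$. An intersection of hypersurfaces $x^{c_i}=1$ in the torus has Euler characteristic zero unless it is finite, so inclusion-exclusion gives
\begin{equation}
\label{eqn:toric}
(-1)^d \chi(Y) = \sum_y \tau_y(1,0).
\end{equation}
Here $y$ runs over the points of the torus for which $\{c_i : y^{c_i}=1\}$ spans $\rr^d$, and $\tau_y$ is the Tutte polynomial of these vectors. Recall that Tutte polynomials have nonnegative coefficients.

\begin{lemma}
\label{lem:monotone}
Let $f$ be a list with $\mld(f) \geq 1$.
\begin{enumerate}
\item If $g$ is obtained by appending functions to $f$, then $\mld(g) \geq \mld(f)$ and $\Gal(f)$ is a quotient of a subgroup of $\Gal(g)$.
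\item If $s_1, \ldots, s_\nu$ are distinct nonzero polynomials on $\cc^d$ and $z$ is a new variable, then $\mld(f, z, 1-s_1z, \ldots, 1-s_\nu z) \geq \nu \mld(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), we may assume one function is appended, and shrink $Y$ so that it is regular and nonzero there. The inequality follows by considering the data $(u,0)$ for generic $u$. The irreducible divisor $\cx_f = \{u_{m+1}=0\}$ of $\cx_g$ dominates the hyperplane $u_{m+1}=0$. It therefore defines a valuation of $\cc(\cx_g)$ over the $u_{m+1}$-adic valuation, with residue extension $\cc(\cx_f)/\cc(u_1, \ldots, u_m)$. Extend this valuation to the Galois closure. The new residue extension is Galois, contains $\cc(\cx_f)$, and has as its group a quotient of the decomposition group \cite[Chapter I, \S 7]{Ser79}.

For (2), take $u$ generic, so that the $s_i$ have distinct nonzero values at each critical point of $\ell_u$. Over each of these points the function $m_v = v_0 \log z + \sum_i v_i \log(1-s_iz)$ has $\nu$ nondegenerate critical points in $z$, for generic $v$. At $\epsilon=0$ the system
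\[
\partial_y(\ell_u + \epsilon m_v) = 0, \qquad \partial_z m_v = 0
\]
thus has $\nu \mld(f)$ solutions with invertible block triangular Jacobian. They persist for small $\epsilon \neq 0$, where they are nondegenerate critical points for the data $(u, \epsilon v)$.
\end{proof}

\begin{ex}
\label{ex:five}
The margins and entries of a $2 \times 2$ probability table form the list
\begin{equation}
\label{eqn:eight}
\alpha, \ \ 1-\alpha, \ \ \beta, \ \ 1-\beta, \ \ \gamma, \ \ \alpha-\gamma, \ \ \beta-\gamma, \ \ 1-\alpha-\beta+\gamma.
\end{equation}
Let $B = (\cc \setminus \{0,1\})^2$, so $\chi(B)=1$. Then $Y$ is $B \times \cc$ with four sections removed. The only intersections among the sections are the curves $\gamma=\alpha=\beta$ and $\gamma=0=\alpha+\beta-1$. Each lies on two sections and has Euler characteristic $-1$. Hence $\chi(Y) = 1-4-2$ and the ML degree is $5$, as found in \cite{HoS07}.

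Without the last function we get $\chi(Y) = 1-3-1$ and ML degree $3$. By Lemma \ref{lem:monotone}, the Galois group of \eqref{eqn:eight} is a subgroup of $S_5$ of order divisible by $15$. As $S_5$ has no subgroup of order $15$ or $30$, it contains $A_5$ and is not solvable.
\end{ex}

\section{Discrete Max-Linear Models with Hidden Variables}

Here we describe the law of the observed variables and reduce its ML degree to two numbers which do not depend on $k$.

Let $\cd$ be a DAG whose observed vertices are $1, \ldots, n$. The structural equations have the solution $X_i = \bigvee_{j \in \an(i) \cup \{i\}} Z_j$, where $\an(i)$ is the set of ancestors of $i$. Define the \emph{footprint} of a vertex $j$ by
\[
F_j = \{i \in [n] : j \in \an(i) \cup \{i\}\},
\]
and let $\cf$ be the family of distinct nonempty footprints. Innovations with the same footprint $F$ enter only through their maximum $Z_F$, so
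\begin{equation}
\label{eqn:model}
X_i = \bigvee_{F \in \cf, \ i \in F} Z_F, \qquad i \in [n],
\end{equation}
with the $Z_F$ independent and arbitrarily distributed on $\{0, \ldots, k-1\}$. This makes sense for every family $\cf$, and we denote the resulting model by $\cm_k(\cf)$.

When $\cf$ comes from a DAG, order $[n]$ by ancestry. Every footprint is a dual order ideal, or \emph{filter}, of this poset. The footprints $F_1, \ldots, F_n$ are the principal filters, so $L$ is the lattice of all filters. We call the other members of $\cf$ \emph{confounders}. They are the footprints with at least two minimal elements. If there are none, then $\cm_k(\cf)$ is a fully observed D-MLBN.

We parameterize $\cm_k(\cf)$ by the hazard type ratios
\[
x_{F,r} = P(Z_F < r)/P(Z_F \leq r), \qquad 1 \leq r \leq k-1,
\]
which also appear in \cite{HS21}. Take independent coins indexed by $(F,r)$ that fail with probability $x_{F,r}$. Then $Z_F$ is distributed as the largest $r$ whose coin succeeds, or $0$ if none does. The level sets $U_r = \{i : X_i \geq r\}$ therefore form a Markov chain. It starts at $U_k = \emptyset$, and $U_r$ is the union of $U_{r+1}$ with the sets $F$ that succeed at level $r$.

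For one level with parameters $x = (x_F)_{F \in \cf}$, let $T_{U,W}(x)$ be the probability of moving from $U$ to $W$. For $U \subseteq W$ in $L$ this is a nonzero polynomial of degree at most one in each variable, and
\begin{equation}
\label{eqn:q}
\sum_{U \subseteq W' \subseteq W} T_{U,W'} = q_W, \qquad \text{where} \quad q_W = \prod_{F \not\subseteq W} x_F.
\end{equation}
In particular $T_{W,W} = q_W$, and $T_{U,W} = q_W - q_U$ if $W$ covers $U$. The states of the model are the chains $\emptyset = U_k \subseteq \cdots \subseteq U_1$ in $L$, and such a chain has probability
\begin{equation}
\label{eqn:factor}
\prod_{r=1}^{k-1} T_{U_{r+1},U_r}(x_r), \qquad x_r = (x_{F,r})_{F \in \cf}.
\end{equation}
Let $a(\cf)$ be the ML degree of the list $(T_{\emptyset,W})_{W \in L}$, and let $b(\cf)$ be that of the full list $T = (T_{U,W})_{U \subseteq W}$.

\begin{prop}
\label{prop:levels}
The ML degree of $\cm_k(\cf)$ is $a(\cf)\, b(\cf)^{k-2}$, and $1 \leq a(\cf) \leq b(\cf)$. For $k \geq 3$, the group $\Gal(T)$ is a quotient of the Galois group of $\cm_k(\cf)$.
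\end{prop}

\begin{proof}
We have $q_\emptyset/q_W = \prod_{F \subseteq W} x_F$. By induction on $|F|$, each $x_F$ is a Laurent monomial in the $q_W$. Since $P(U_r \subseteq W) = \prod_{s \geq r} q_W(x_s)$, the parameterization has a rational inverse, regular wherever the parameters are nonzero. So the ML degree of the model is that of the list \eqref{eqn:factor}.

Take $x$ with entries in $(0,1)$ and put $u_W = T_{\emptyset,W}(x)$. Because $\sum_W T_{\emptyset,W}=1$, the point $x$ is critical, with negative definite Hessian $-\sum_W (dT_{\emptyset,W})^2/T_{\emptyset,W}$. Thus $a(\cf) \geq 1$, and Lemma \ref{lem:monotone} gives $b(\cf) \geq a(\cf)$.

By \eqref{eqn:factor}, the log-likelihood is a sum of $k-1$ functions in disjoint sets of variables. The coefficients of the $r$th function count the transitions at level $r$. At level $k-1$ these are the transitions out of $\emptyset$, and at each lower level all transitions occur. Each state makes exactly one transition at level $r$, so the linear map from the data to these counts is surjective. Generic data therefore give generic counts at each level, and the numbers of critical points multiply. For $k \geq 3$, the coordinates $x_1$ of a critical point generate a subextension with group $\Gal(T)$, because $\cc(u)$ is purely transcendental over the field generated by the counts at level $1$.
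\end{proof}

\begin{rmk}
The ML degree ignores the inequalities $0 \leq x_{F,r} \leq 1$. However, if the empirical distribution is near a distribution with all $x_{F,r} \in (0,1)$, then so is the MLE, which is then a critical point. Our statements about rationality and radicals apply to the actual estimator on this open set of data.
\end{rmk}

\section{Models with at Least Three States}

In this section we show that $b(\cf)$ is governed by the covers and squares in the lattice $L$. We begin with arbitrary families.

\begin{thm}
\label{thm:convex}
Let $k \geq 3$. The model $\cm_k(\cf)$ has ML degree one if and only if $\cf$ defines a convex geometry. Otherwise its ML degree is at least $2^{k-2}$.
\end{thm}

\begin{proof}
By Proposition \ref{prop:levels}, we must show that $b(\cf)=1$ exactly when every label has one element.

Suppose this condition holds. A step from $U$ ends at $W$ if and only if every $F \not\subseteq W$ fails and the result lies in no lower cover $W'$ of $W$. The requirement for $W'$ is automatic if $U \not\subseteq W'$, and otherwise it says that the label of the cover succeeds. Distinct lower covers have distinct labels. Hence
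\begin{equation}
\label{eqn:product}
T_{U,W} = q_W \prod_F (1-x_F),
\end{equation}
where $F$ runs over the labels of the lower covers of $W$ containing $U$. The log-likelihood has the form $\sum_F (A_F \log x_F + B_F \log(1-x_F))$, and so $b(\cf)=1$.

Now suppose some label has more than one element. Identify labels with their indicator vectors in $\rr^\cf$, and let $d = |\cf|$. Summing labels along a maximal chain from $\emptyset$ to $F \in \cf$ gives the indicator vector of $\cf_F$. These $d$ vectors form a unitriangular matrix, so the labels span $\rr^\cf$.

We claim that the distinct labels are linearly dependent. The labels on any maximal chain of $L$ partition $\cf$, so they sum to the all-ones vector. If the distinct labels were independent, all maximal chains would therefore have the same set of labels. Every cover lies on a maximal chain, so there would be exactly $d$ labels, and they would partition $\cf$. Then each would have one element, a contradiction.

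So there are distinct labels $c_0, \ldots, c_d$ that span. Distinct $0/1$ vectors are not proportional, so their unique circuit has $m \geq 3$ elements, and their Tutte polynomial has the value $m-1$ at $(1,0)$. By \eqref{eqn:toric}, the list consisting of the $x_F$ and the $1-x^{c_i}$ has ML degree at least $2$. Each $x_F$ is a Laurent monomial in the $T_{W,W}$, and $1-x^c = T_{U,W}/T_{W,W}$ for a cover with label $c$. Lemma \ref{lem:monotone} now gives $b(\cf) \geq 2$.
\end{proof}

\begin{ex}
Suppose we observe all the maxima $Z_1 \vee \cdots \vee Z_i$ and $Z_i \vee \cdots \vee Z_d$. The sets $\cf_W$ correspond to the intervals of $[d]$, which form a convex geometry. So the ML degree is one for every $k$, although $L$ is not distributive for $d \geq 3$.
\end{ex}

\begin{ex}
Let $\cf = \{2, 23, 13\}$. The list $T$ is equivalent to the list of all $x_F$ and $1-x_F$ together with $1-x_2x_{23}$, so $b(\cf)=2$. Put $s = x_2x_{23}$ and $t = (1-x_{23})/(1-s)$. Each $T_{\emptyset,W}$ is a product of some of $s, t, x_{13}$ and their complements, so $a(\cf)=1$. Thus the bound $2^{k-2}$ is attained.
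\end{ex}

In a network every observed vertex has its own innovation. This rules out both of these examples and leads to our main result.

\begin{thm}
\label{thm:main}
Consider a $k$-state D-MLBN with hidden vertices, where $k \geq 3$, and let $h$ be its number of confounders. If $h=0$, then the ML degree is one and the MLE is
\[
\hat{x}_{F_i,r} = \frac{\#\{X_i < r\}}{\#\{X_i \leq r \text{ and } X_j < r \text{ for all } j \in \an(i) \cap [n]\}},
\]
where $\#$ counts observations. If $h \geq 1$, then the ML degree is at least $(5 \cdot 3^{h-1})^{k-2}$ and the MLE is not expressible in radicals.
\end{thm}

\begin{proof}
The lower covers of a filter $W$ are the sets $W \setminus i$ with $i$ minimal in $W$. The only principal filter inside $W$ that contains $i$ is $F_i$. If $h=0$, every label therefore has one element, and the formula follows from \eqref{eqn:factor} and \eqref{eqn:product}.

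Let $h \geq 1$, and call a function \emph{available} if it is a Laurent monomial in the $T_{U,W}$. Every $x_F$ is available. So is every $1-x_{F_i}$, since the cover of $F_i \setminus i$ by $F_i$ has label $\{F_i\}$. List the confounders as $G_1, \ldots, G_h$ by nondecreasing size. For $G = G_t$, choose two minimal elements $i, j$ of $G$ and set
\[
\alpha_t = \frac{q_{G \setminus i}}{q_G}, \qquad \beta_t = \frac{q_{G \setminus j}}{q_G}, \qquad \gamma_t = \frac{q_{G \setminus \{i,j\}}}{q_G}.
\]
The interval from $G \setminus \{i,j\}$ to $G$ in $L$ is a square. By \eqref{eqn:q}, its nine transition probabilities divided by $q_G$ are $1$ and the eight functions \eqref{eqn:eight} of $\alpha_t, \beta_t, \gamma_t$. These eight functions are therefore available.

Write $\alpha_t = s_1x_G$, $\beta_t = s_2x_G$ and $\gamma_t = s_0x_G$. Then $s_0, s_1, s_2$ are monomials in the variables of the principal filters and of $G_1, \ldots, G_{t-1}$. Of the two variables $x_{F_i}$ and $x_{F_j}$, the monomial $s_1$ involves only the first, $s_2$ only the second, and $s_0$ both. Hence $s_1$, $s_2$ and $s_3 = s_1+s_2-s_0$ are distinct and nonzero, and the functions
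\begin{equation}
\label{eqn:fiber}
x_G, \quad 1-s_1x_G, \quad 1-s_2x_G, \quad 1-s_3x_G
\end{equation}
are available.

For $t=1$ we have $s_1 = x_{F_i}$, $s_2 = x_{F_j}$ and $s_0 = x_{F_i}x_{F_j}$, so $\alpha_1, \beta_1, \gamma_1$ can replace $x_{F_i}, x_{F_j}, x_{G_1}$ as coordinates. Let $f$ consist of the eight functions for $t=1$ together with $x_{F_l}$ and $1-x_{F_l}$ for $l \in [n] \setminus \{i,j\}$. Adding a new coordinate $z$ with the functions $z$ and $1-z$ changes neither the ML degree nor the Galois group. So $\mld(f)=5$ and $\Gal(f)$ is not solvable, by Example \ref{ex:five}.

Now add the functions \eqref{eqn:fiber} for $t = 2, \ldots, h$ in turn. The two parts of Lemma \ref{lem:monotone} give $b(\cf) \geq 5 \cdot 3^{h-1}$. Alternatively, add only $\alpha_t$ and $1-\alpha_t$ for each $t \geq 2$. Since $\alpha_t$ can replace $x_{G_t}$ as a coordinate, the resulting list has the same Galois group as $f$. By Lemma \ref{lem:monotone}, $\Gal(T)$ is not solvable. Proposition \ref{prop:levels} completes the proof.
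\end{proof}

The formula for $h=0$ is a product-limit estimator in the sense of \cite{KM58}, and for $k=2$ it is the estimator of \cite{BES07}. The next result shows that the bound for $h=1$ is attained, and also that a single confounder can exceed it enormously.

\begin{prop}
\label{prop:star}
Let $\cd$ consist of one hidden vertex with an edge to each of $n \geq 2$ observed vertices. Its ML degree is $(n-1)\,b_n^{k-2}$, where $b_2=5$ and $\log_2 b_n = (1+o(1))n^2$.
\end{prop}

\begin{proof}
Put $y_i = 1-x_{\{i\}}$, $x_0 = x_{[n]}$ and $y^S = \prod_{i \in S} y_i$. Then $T_{U,W} = q_W y^{W \setminus U}$ for $W \neq [n]$, and $T_{U,[n]} = 1-x_0+x_0y^{[n] \setminus U}$.

The computation of $a(\cf)$ is as in \cite{CDHT99}. Let $s = y^{[n]}$ and replace $x_0$ by $\rho = x_0(1-s)$. The variable $\rho$ splits off with a single critical value. The other equations are $y_i = \mu_i + (1-\mu_i)s$, where $\mu_i$ is the frequency of $i \in W$ among the observations with $W \neq [n]$. So $s = \prod_i (\mu_i + (1-\mu_i)s)$. For generic $\mu$ this has $n$ distinct nonzero roots, and only $s=1$ is excluded. Hence $a(\cf) = n-1$.

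With $z = 1-1/x_0$, the list $T$ is equivalent to the list of all $y_i$, $1-y_i$ and $y^S-z$ for $S \subseteq [n]$. The part $z=0$ of $Y$ is $(\cc \setminus \{0,1\})^n$. The part $z \neq 0$ is the complement in the torus of the hypersurfaces $y_i=1$ and $y^S/z=1$. Therefore $b_n = b(\cf) = E_n-1$, where $E_n$ is the sum \eqref{eqn:toric} for these $2^n+n$ exponent vectors. For $n=2$ the list $T$ is equivalent to \eqref{eqn:eight}, so $b_2=5$.

The number $\tau_y(1,0)$ is at most the number $\tau_y(1,1)$ of bases. A basis is counted at as many points as the absolute value of its determinant, which is at most $(n+1)!$. So $E_n \leq (2^n+n)^{n+1}$. If $\tau$ is the Tutte polynomial of all the vectors, then $E_n \geq \tau(1,0) \geq 2^{-n-1}\tau(2,0)$. By \cite{Zas75}, $\tau(2,0)$ counts the regions of the real hyperplane arrangement with these normal vectors. It is thus at least the number of threshold functions on $\{0,1\}^n$, which is $2^{(1+o(1))n^2}$ by \cite{Zue89}.
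\end{proof}

\section{Binary Models}

In this section $k=2$ and $\cf$ contains every singleton. These are the families of networks in which no observed vertex is an ancestor of another. The ML degree is now $a(\cf)$. Define the \emph{union graph} $\Gamma$ on the vertex set $\cf$ by joining distinct $F, F'$ when $F \cup F' \in \cf$. We will need three conditions.
\begin{enumerate}
\item[(i)] The union of two intersecting members of $\cf$ is in $\cf$.
\item[(ii)] Every member with at least two elements is the union of two smaller members.
\item[(iii)] The graph $\Gamma$ is chordal, that is, it has no induced cycle of length at least four.
\end{enumerate}
Families satisfying (i) are called \emph{building sets}, and those that also satisfy (ii) are called \emph{flag} (compare \cite{PRW08}).

Write $p_U = T_{\emptyset,U}$ and $t_F = (1-x_F)/x_F$, and put
\begin{equation}
\label{eqn:w}
w_U = \frac{p_U}{p_\emptyset} = \sum_{\mathcal{A} \subseteq \cf, \ \bigcup \mathcal{A} = U} \ \prod_{F \in \mathcal{A}} t_F,
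\qquad
\zeta_W = \sum_{U \subseteq W} w_U = \prod_{F \subseteq W} x_F^{-1}.
\end{equation}
Let $\cm^+(\cf)$ be the set of strictly positive vectors $p(x)$ with all $x_F > 0$, where we allow $x_F > 1$. Since $x$ is a continuous function of $p$, this set is closed in the open simplex. So for positive data the likelihood attains a maximum on $\cm^+(\cf)$, and every maximizer is a critical point.

\begin{lemma}
\label{lem:w}
If $\cf_U$ satisfies (i), then $w_U$ is the product of $w_F$ over the maximal members $F$ of $\cf_U$. If this hypothesis holds for every subset $U$ of a member of $\cf$, then $x \mapsto w = (w_F)_{F \in \cf}$ is birational, and its inverse is regular and positive on the closed orthant $w \geq 0$.
\end{lemma}

\begin{proof}
By (i), the maximal members of $\cf_U$ partition $U$. Each member of $\cf_U$ lies in exactly one of them, so the first sum in \eqref{eqn:w} factors. Under the second hypothesis, each $\zeta_F$ with $F \in \cf$ is thus a polynomial in $w$ with nonnegative coefficients and constant term one. The $x_F$ are Laurent monomials in these polynomials.
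\end{proof}

The next lemma passes a rational MLE to a face of the simplex. A similar principle is used for log-linear models in \cite{CS21}.

\begin{lemma}
\label{lem:face}
Suppose $a(\cf)=1$. Let $\cs$ be a set of states, and let $\cn$ be obtained by conditioning the points of $\cm^+(\cf)$ on $\cs$. Assume $\cn$ is closed in the open simplex on $\cs$ and lies in the closure of $\cm^+(\cf)$. Let $\Lambda \subseteq \rr^\cs$ be a linear space containing a positive vector. Then some rational map on $\Lambda$ sends each generic positive $v$ to a maximizer of $\ell_v$ on $\cn$.
\end{lemma}

\begin{proof}
Off a proper subvariety, the maximizer on $\cm^+(\cf)$ is a rational function $\Phi$ of the data. Fix a positive $u_0$ off this subvariety and put $u_\epsilon = (1-\epsilon)v + \epsilon u_0$. For each $v$, the point $u_\epsilon$ is off the subvariety for all but finitely many $\epsilon$. The function $\Phi(u_\epsilon)$ is rational in $(v,\epsilon)$ and bounded for positive $v$ and $0 < \epsilon < 1$. So its limit $\Psi(v)$ as $\epsilon \to 0$ is given by a rational map for generic $v$.

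Logarithms of probabilities are nonpositive, so for $p \in \cm^+(\cf)$ we have
\[
(1-\epsilon)\,\ell_v(\Phi(u_\epsilon)) \geq \ell_{u_\epsilon}(\Phi(u_\epsilon)) \geq \ell_{u_\epsilon}(p).
\]
Hence $\Psi(v)$ is positive on $\cs$, and $\ell_v(\Psi(v)) \geq \ell_v(p)$ for all $p$ in the closure of $\cm^+(\cf)$, which includes $\cn$. Conditioning $\Psi(v)$ on $\cs$ does not decrease $\ell_v$, and it gives a point of $\cn$ because $\cn$ is closed.
\end{proof}

To show that (i) is necessary, we let one count tend to zero and find two critical points. The fitted probability of that state tends to zero at one of them but not at the other. This distinction between model zeros and sampling zeros is taken from \cite{GR14}.

\begin{lemma}
\label{lem:building}
If $a(\cf)=1$, then $\cf$ is a building set.
\end{lemma}

\begin{proof}
Suppose not, and choose intersecting $A, B \in \cf$ with $W = A \cup B \notin \cf$ and $W$ minimal. Conditioning on the subsets of $W$ maps $\cm^+(\cf)$ into $\cm^+(\cf_W)$. Conversely, take a point of $\cm^+(\cf_W)$ and set $x_F = 1-\epsilon$ for $F \not\subseteq W$. This adjoins each such $F$ independently with probability $\epsilon$. It gives points of $\cm^+(\cf)$ that have the given conditional distribution and converge to it. So Lemma \ref{lem:face} gives $a(\cf_W)=1$, and we may assume $W = [n]$. By minimality, Lemma \ref{lem:w} applies to every $U \neq W$.

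\emph{Step 1: the list $f = (p_U)_{U \neq W}$ has positive ML degree.} This list is equivalent to the list of the $w_F$ and $\zeta_W$. The critical points of $\sum_F m_F \log w_F - \log \zeta_W$ are the solutions of
\[
w_F \, \partial \log \zeta_W / \partial w_F = m_F, \qquad F \in \cf.
\]
By \eqref{eqn:w} we have $w_F = t_F + O(|t|^2)$, and so $\log \zeta_W = \sum_F w_F + O(|w|^2)$. The left sides therefore have invertible Jacobian near $w=0$. Every small positive $w$ is thus a nondegenerate critical point for some $m$.

\emph{Step 2: the probability $p_W$ changes sign.} Let $\Theta$ be the set of positive $x$ at which every $w_F$ is positive. By Lemma \ref{lem:w}, it is diffeomorphic to an open orthant, and $p_U > 0$ on $\Theta$ for $U \neq W$. It contains the open unit cube, where $p_W > 0$. The sets $A$ and $B$ are not singletons, so we may consider the point with
\[
x_{\{i\}} = \tfrac12 \ \ (i \in W), \qquad x_A = (1-2^{-|A|})^{-1}, \qquad x_B = (1-2^{-|B|})^{-1},
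\]
and all other $x_F$ equal to $1$. A set $U \neq W$ contains at most one of $A$ and $B$. So at this point $\zeta_U$ is the number of subsets of $U$ containing neither. By M\"obius inversion, for $U \neq W$ we have $w_U=1$ if $U$ contains neither $A$ nor $B$, and $w_U=0$ otherwise. The point is therefore in the closure of $\Theta$, and
\begin{align*}
w_W &= 2^n(1-2^{-|A|})(1-2^{-|B|}) - (2^n - 2^{n-|A|} - 2^{n-|B|} + 1) \\
&= 2^{-|A \cap B|} - 1 < 0.
\end{align*}
Thus $p_W$ takes both signs on $\Theta$. It has degree at most one in each $x_F$, so it is squarefree. Its singular zeros then have codimension at least two and do not disconnect $\Theta$. Hence there is $x^* \in \Theta$ with $p_W(x^*)=0$ and $\nabla p_W(x^*) \neq 0$.

\emph{Step 3: two critical points.} Consider the equations
\[
\sum_{U \neq W} u_U \frac{\nabla p_U}{p_U} + \lambda \nabla p_W = 0, \qquad \lambda p_W = u_W.
\]
Since $\sum_U p_U = 1$, they hold at $(x,\lambda) = (x^*,1)$ for $u^* = p(x^*)$. Their Jacobian in $(x,\lambda)$ there is
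\[
\begin{pmatrix} H & \nabla p_W \\ \nabla p_W^{\mathsf{T}} & 0 \end{pmatrix},
\qquad H = -\sum_{U \neq W} \frac{\nabla p_U \nabla p_U^{\mathsf{T}}}{p_U}.
\]
The ratios $p_F/p_\emptyset$ are local coordinates, so $H$ is negative definite and the Jacobian is invertible. We obtain a holomorphic solution $(x(u),\lambda(u))$ near $u^*$. When $u_W \neq 0$, the point $x(u)$ is a critical point of $\ell_u$ with $p_W = u_W/\lambda(u)$.

Choose $u'$ near $u^*$ and generic subject to $u'_W=0$. By Step 1, the list $f$ has a nondegenerate critical point $x'$ for $u'$ with $p_W(x') \neq 0$. For generic $u$ close to $u'$, the function $\ell_u$ has a critical point near $x'$. It differs from $x(u)$, where $p_W$ tends to zero as $u \to u'$. So $a(\cf) \geq 2$, a contradiction.
\end{proof}

\begin{thm}
\label{thm:binary}
Let $\cf$ contain every singleton. Then $\cm_2(\cf)$ has ML degree one if and only if $\cf$ is a flag building set whose union graph is chordal.
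\end{thm}

\begin{proof}
By Lemma \ref{lem:building} we may assume (i). Identify each state $U$ with the set $\sigma$ of maximal members of $\cf_U$. A subfamily arises in this way exactly when its sets are disjoint and no member of $\cf$ inside their union meets two of them. These subfamilies form a simplicial complex $\Delta$ on $\cf$. By Lemma \ref{lem:w}, $\cm^+(\cf)$ is the log-linear model
\begin{equation}
\label{eqn:loglinear}
p_\sigma \propto \prod_{F \in \sigma} w_F, \qquad \sigma \in \Delta, \quad w > 0.
\end{equation}
By (i), the nonfaces with two elements are exactly the edges of $\Gamma$.

We check that (ii) holds if and only if every minimal nonface has two elements. Assume (ii), and let $\sigma$ be a nonface containing no edge. Its sets are disjoint, so we can choose a minimal $G \in \cf$ inside their union that meets two of them. Write $G$ as a union of two smaller members. Each lies in one set of $\sigma$, and these two sets form a nonface, a contradiction. Conversely, suppose every nonface contains an edge. Given $F \in \cf$ with $|F| \geq 2$, partition it into $m \geq 2$ members with $m$ minimal. The parts form a nonface, so two of them can be merged into a member of $\cf$. Hence $m=2$.

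Suppose (ii) and (iii) hold, so that $\Delta$ consists of the stable sets of a chordal graph. We use the change of variables of \cite{RV21, VH17}. Order $\cf$ so that each $F$ and its earlier neighbors form a clique $C_F$ \cite[Chapter 4]{Gol04}. Go through $\cf$ in order, selecting $F$ with probability $\theta_F$ if none of its neighbors has been selected. This produces $\sigma \in \Delta$ with probability
\[
\prod_{F \in \sigma} \theta_F \prod_{G \in \cf} (1-\theta_G)^{1-|\sigma \cap C_G|}.
\]
This is \eqref{eqn:loglinear} with $w_F = \theta_F / \prod_{G : F \in C_G}(1-\theta_G)$, a system that can be solved rationally for $\theta$ starting from the last member. The likelihood is a monomial in the $\theta_F$ and $1-\theta_F$, so the ML degree is one.

Now suppose that the ML degree is one but (ii) or (iii) fails. Then there is $\mathcal{A} \subseteq \cf$ with $m$ elements such that the restriction $\cs$ of $\Delta$ to $\mathcal{A}$ is either the boundary of a simplex, with $m \geq 3$, or the complex of stable sets of a cycle, with $m \geq 4$. In both cases a cyclic group acts on $\cs$, transitively on $\mathcal{A}$. Conditioning \eqref{eqn:loglinear} on $\cs$ gives the corresponding log-linear model on $\cs$, which is also the limit as $w_F \to 0$ for $F \notin \mathcal{A}$. So Lemma \ref{lem:face} applies, and we take $\Lambda$ to be the space of invariant vectors.

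The maximizer on a log-linear model is unique, so for $v \in \Lambda$ all its coordinates $w_F$ have a common value $s(v)$. This is a rational function of $v$. With $I(s) = \sum_{\sigma \in \cs} s^{|\sigma|}$, it satisfies
\[
\frac{sI'(s)}{I(s)} = \frac{\sum_\sigma |\sigma| v_\sigma}{\sum_\sigma v_\sigma}.
\]
On a general affine line in $\Lambda$ the right side has degree one, so $sI'/I$ has degree one. Its degree is the number of distinct roots of $I$. Therefore $I = (1+cs)^\delta$ with $c = m/\delta$, and the coefficient of $s^2$ in $I$ is $m(m-c)/2$.

For the boundary of a simplex this coefficient is $m(m-1)/2$, so $c=1$, although $\delta = m-1$. For the cycle it is $m(m-3)/2$, so $c=3$, although $m/\delta = m/\lfloor m/2 \rfloor \leq 5/2$. Both cases are impossible.
\end{proof}

\begin{rmk}
We do not have a classification for $k=2$ when observed vertices are comparable, and condition (i) is not necessary there. For instance, take an edge $3 \to 2$ and a hidden parent of $1$ and $2$, so that $\cf = \{1, 2, 12, 23\}$. The likelihood splits into binomial factors for $X_1$, for $X_3$, and for $X_2$ given $X_1$ and $X_3=0$. So the ML degree is one.
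\end{rmk}

Our last two examples compare Theorems \ref{thm:main} and \ref{thm:binary}.

\begin{ex}
Let $\cd$ be a rooted tree, directed away from the root, whose observed vertices are its leaves. Suppose every hidden vertex has at least two children. Then (i) holds, and (ii) says that the tree is binary. In that case $\Gamma$ joins each vertex to its sibling, its ancestors and its descendants. The neighbors of a deepest vertex in any induced subgraph form a clique, so $\Gamma$ is chordal. For $k=2$ the ML degree is therefore one exactly for binary trees, in agreement with \cite{CDHT99}. For $k \geq 3$, no tree with two or more leaves has an MLE in radicals.
\end{ex}

\begin{ex}
Let $G$ be an undirected graph on $[n]$, and give every connected vertex set a hidden common parent. Conditions (i) and (ii) always hold. The singletons induce a copy of $G$ in $\Gamma$. If $G$ is chordal, it is the intersection graph of a family of subtrees of a tree \cite[Chapter 4]{Gol04}. Their unions over connected sets are again subtrees and have intersection graph $\Gamma$, so $\Gamma$ is chordal. Thus the binary model has ML degree one if and only if $G$ is chordal. For $k \geq 3$, the MLE is expressible in radicals if and only if $G$ has no edges.
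\end{ex}

\end{document}
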